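# Rigid Isometries of Uniformly Convex Banach Spaces and the Choice of Powers in the Inertial Generalized $f$-Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial generalized $f$-projection algorithm of Umar, Tafida and Haruna evaluates the $n$-th power of each mapping at step $n$. We ask whether the exponents that may replace $n$ depend on the space, and we show that they do. We construct an increasing sequence $\{k_n\}$, equidistributed along consecutive blocks, and a linear isometry $U$ of a uniformly convex and uniformly smooth Banach space, such that $U$ has no nonzero fixed point and $U^{k_n}\to I$ strongly. With these exponents the algorithm, taken with one maximal monotone operator and one equilibrium problem, converges to a solution in Hilbert spaces and in $L^p$, $1<p<\infty$. Applied to $U$, it never leaves its starting point if the tolerances tend to zero slowly enough. As applications, we obtain a nontrivial monothetic group of isometries of a uniformly convex space with no nontrivial continuous unitary representation, and a uniformly convex space that is not uniformly curved in the sense of Pisier.

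**Keywords:** Generalized $f$-Projection, Total Quasi-$\phi$-Asymptotically Nonexpansive Mapping, Rigidity Sequence, Uniformly Convex Space, Strong Convergence.

**MSC2020:** 47H09, 47J25, 46B20, 47A35, 22A25.

## 1 Introduction

Many convergence theorems of fixed point theory pass from Hilbert spaces to uniformly convex and uniformly smooth Banach spaces with the same control conditions. This article concerns a control sequence for which the two settings differ.

Let $E$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and let $Q\subset E$ be nonempty, closed and convex. For a convex lower semicontinuous $f:E\to\mathbb R$ and $\varpi>0$, put
$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2,\qquad G(y,Jx)=\phi(y,x)+2\varpi f(y).$$
The generalized $f$-projection $\Pi_Q^fx$ is the minimizer of $G(\cdot,Jx)$ on $Q$. For $f=0$ it is Alber's projection $\Pi_Q$ [1].

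Given $B,b:Q\times Q\to\mathbb R$ and $A:Q\to E^*$, put
$$\Theta(x,y)=B(x,y)+\langle y-x,Ax\rangle+b(x,y)-b(x,x).$$
The generalized mixed equilibrium problem asks for $x\in Q$ with $\Theta(x,y)\ge0$ for all $y\in Q$. Its solution set is denoted by $GMEP(B,A,b)$.

**Definition 1.1.** Let $T_i:Q\to Q$, $i\ge1$, have a common fixed point. The family is *uniformly total quasi-$\phi$-asymptotically nonexpansive* if there are nonnegative sequences $\zeta_n,\mu_n\to0$ and a strictly increasing continuous $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that
$$\phi(p,T_i^nx)\le\phi(p,x)+\zeta_n\psi(\phi(p,x))+\mu_n$$
for all $i,n\ge1$, $x\in Q$ and $p\in\bigcap_jF(T_j)$. It is *uniformly $L$-Lipschitz* if every $T_i^n$ is $L$-Lipschitz.

In 2006, Wu and Huang [2] introduced the generalized $f$-projection. In 2010, Li, Huang and O'Regan [3] used it to approximate fixed points, and in 2013, Saewan et al. [4] treated the mappings of Definition 1.1. In 2024, Umar, Tafida and Haruna [5] added inertia, maximal monotone operators and equilibrium problems. We consider their scheme with the power $T_i^n$ replaced by $T_i^{k_n}$:
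$$\begin{cases}
\omega_0,\omega_1\in Q_1=Q;\\
w_n=\Pi_Q\big(\omega_n+\alpha_n(\omega_n-\omega_{n-1})\big);\\
\vartheta_n=J^{-1}\big(\rho_{0,n}Jw_n+\sum_{i\ge1}\rho_{i,n}JT_i^{k_n}w_n\big);\\
z_n=J^{-1}\big(\gamma_nJw_n+(1-\gamma_n)JJ_{r_n}\vartheta_n\big);\\
u_n=T^\Theta_{r_n}z_n;\\
Q_{n+1}=\{u\in Q_n:G(u,Ju_n)\le G(u,Jw_n)+\delta_n\};\\
\omega_{n+1}=\Pi^f_{Q_{n+1}}\omega_1.
\end{cases}\tag{1.1}$$
Here $J_r=(J+rS)^{-1}J$ is the resolvent of a maximal monotone operator $S$, and $T_r^\Theta$ is the resolvent of $\Theta$. The tolerances $\delta_n$ are specified in Section 2. We have inserted $\Pi_Q$ so that $T_iw_n$ is defined. We keep one operator and one equilibrium problem, since each step computes one resolvent of each kind.

In [5], convergence for $k_n=n$ is stated in Banach spaces and in Hilbert spaces under the same control conditions. This suggests the following question.

**Question.** If exponents $\{k_n\}$ make (1.1) converge to a solution for all admissible data in Hilbert spaces, do they do so in every uniformly convex and uniformly smooth space?

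The issue is whether $T^{k_n}x\to x$ forces $Tx=x$. For unitary operators this belongs to the theory of rigidity sequences, studied by Eisner and Grivaux [6], Bergelson, del Junco, Lemańczyk and Rosenblatt [7], and Badea, Grivaux and Matheron [8]. In that setting the spectral theorem shows that equidistribution excludes rigidity. In 2012, Glasner and Weiss [9] found a Polish monothetic group that is representable on a reflexive space but not on a Hilbert space. This is the closest earlier result known to us, and it does not provide uniform convexity.

We answer the question negatively by showing that equidistribution and rigidity can coexist in a uniformly convex space (Theorems 3.2 and 3.3). The example also shows that a superreflexive space need not be uniformly curved, a point left open by Pisier [10].

Several ingredients have well-known models:

- Quotients by lattices without short vectors were used to obstruct Hilbertian structure by Banaszczyk [11] and by Khot and Naor [12].
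- The random choice of generators is in the manner of Alon and Roichman [13].
- Our analytic continuation of matrix coefficients is modelled on the representations of Pytlik and Szwarc [14].
- The weighted sum of infimal convolutions is a form of real interpolation, as in Davis, Figiel, Johnson and Pełczyński [15].

## 2 Preliminaries

We call the data of (1.1) *admissible* if the following assumptions hold.

**(A1)** The family $\{T_i\}$ has both properties of Definition 1.1, with $L\ge1$. The operator $S\subset E\times E^*$ is maximal monotone, and $A$ is continuous and monotone.

**(A2)** $B(x,x)=0$ and $B(x,y)+B(y,x)\le0$. Also $B(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}B(x+t(z-x),y)\le B(x,y)$.

**(A3)** $b$ is continuous, convex in its second argument, and $b(x,y)+b(y,x)\le b(x,x)+b(y,y)$.

**(A4)** $\Gamma=\bigcap_iF(T_i)\cap S^{-1}0\cap GMEP(B,A,b)$ is nonempty, and
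$$\delta_n=\zeta_{k_n}\psi\big((\varrho+\|w_n\|)^2\big)+\mu_{k_n}$$
for a constant $\varrho\ge\|\Pi_\Gamma^f\omega_1\|$.

**(A5)** $\alpha_n,\gamma_n,\rho_{i,n}\in[0,1]$, $\sum_{i\ge0}\rho_{i,n}=1$, $\liminf_n\rho_{i,n}>0$ for each $i\ge1$, $\limsup_n\gamma_n<1$, and $\inf_nr_n>0$.

Under these assumptions $\Theta$ has all the properties required of $B$ in (A2).

**Lemma 2.1** (see [16]). *If one of the sequences $\{x_n\},\{y_n\}\subset E$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** (see [3]). *For a nonempty closed convex $C\subset E$ and $x\in E$, the point $\hat x=\Pi_C^fx$ exists and is unique, and*
$$\phi(y,\hat x)+G(\hat x,Jx)\le G(y,Jx)\qquad(y\in C).$$

**Lemma 2.3** (see [17, 18]). *For $x\in E$ and $r>0$, there is a unique $u=T_r^\Theta x\in Q$ such that*
$$\Theta(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\qquad(y\in Q).$$
*The sets $S^{-1}0$ and $GMEP(B,A,b)$ are closed and convex. The inequality $\phi(p,u)+\phi(u,x)\le\phi(p,x)$ holds for $u=J_rx$, $p\in S^{-1}0$, and also for $u=T_r^\Theta x$, $p\in GMEP(B,A,b)$.*

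**Lemma 2.4** (see [19, 20] and [21, Proposition 2.3]). *Let $X$ be a real Banach space with*
$$\sup_{\|x\|,\|y\|\le1}\min\{\|x+y\|,\|x-y\|\}<2,$$
*and let $U$ be a surjective linear isometry of $X$. Then $X$ is superreflexive and has an equivalent uniformly convex and uniformly smooth norm for which $U$ is an isometry.*

The next lemma explains why we work with the exponent $4$. The translation coefficients of Gaussians in $L^4$ fill a complex sector, with bounds independent of the dimension. Let
$$\Sigma=\{\xi\in\mathbb C\setminus\{0\}:|\operatorname{Im}\xi|\le\tfrac12\operatorname{Re}\xi\}.$$
Each $\xi\in\Sigma$ can be written uniquely as $\xi=t(3+\beta^2+2i\beta)/4$, where $t\ge\operatorname{Re}\xi>0$ and $\beta\in[-1,1]$ depend continuously on $\xi$. For $x\in\mathbb R^d$, with Euclidean norm $|x|$, define
$$g_\xi(x)=(4t/\pi)^{d/8}e^{-t(1+i\beta)|x|^2},\qquad g_\xi^*(x)=(4t/\pi)^{3d/8}e^{-t(3-i\beta)|x|^2}.$$

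**Lemma 2.5.** *We have $\|g_\xi\|_4=\|g^*_\xi\|_{4/3}=1$, and for $a\in\mathbb R^d$,*
$$\int g_\xi(x-a)g_\xi^*(x)\,dx=e^{-\xi|a|^2},\qquad\int|g_\xi(x-a)|\,|g_\xi(x)|^3dx\le e^{-\frac34(\operatorname{Re}\xi)|a|^2}.$$
*For real $\xi$, the number $\|g_\xi(\cdot-a)-g_\xi\|_4$ depends only on $\xi|a|^2$ and tends to $0$ with it.*

*Proof.* The function $|g_\xi|^4=|g_\xi^*|^{4/3}$ is the density of $d$ independent centred Gaussian variables of variance $1/(8t)$. For complex $u,v$ with $u+v>0$,
$$\int e^{-u|x-a|^2-v|x|^2}dx=\Big(\frac{\pi}{u+v}\Big)^{d/2}e^{-uv|a|^2/(u+v)}.$$
Apply this with $(u,v)=(t(1+i\beta),t(3-i\beta))$ and with $(u,v)=(t,3t)$. After a rotation and a dilation, the last assertion is the continuity of translation in $L^4(\mathbb R)$. ∎

**Lemma 2.6.** *Let $0<\xi_0<\tau$ and $\eta>0$. There are real numbers $\tau_1,\dots,\tau_q\ge\tau$, complex numbers $c_1,\dots,c_q$, and a complex measure $\nu$ with compact support in $\Sigma$, such that $\nu(\{\xi_0\})=1$, $|\nu|(\Sigma\setminus\{\xi_0\})\le\eta^4$, and*
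$$h(s):=\sum_{j=1}^qc_je^{-\tau_js}=\int e^{-\xi s}\,d\nu(\xi)\qquad(s\ge0).$$

*Proof.* Take an open rectangle $\Omega\supset[\xi_0,\tau+1]$ with closure in $\Sigma$. For $w\in\Omega$, put $p_w(\xi)=1/(\xi-w)$ on $\partial\Omega$. A measure on $\partial\Omega$ that annihilates $p_w$ for all $w\in[\tau,\tau+1]$ also annihilates $p_{\xi_0}$, by the identity theorem. By the Hahn–Banach theorem, $p_{\xi_0}$ is therefore a uniform limit of sums $\sum c_jp_{\tau_j}$ with $\tau_j\in[\tau,\tau+1]$.

Choose a sufficiently close sum. Let $\nu$ be the unit mass at $\xi_0$ plus the measure $(2\pi i)^{-1}(\sum c_jp_{\tau_j}-p_{\xi_0})\,d\xi$ on $\partial\Omega$. Cauchy's formula gives the identity. ∎

**Lemma 2.7.** *For each $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that, for all large $m$, there are integers $s_0=1$ and $m<s_1<\dots<s_m$ satisfying:*

*(i) $|\sum_{i=1}^m\lambda^{s_i}|\le\varepsilon m$ whenever $|\lambda|=1$ and $|\lambda-1|\ge\varepsilon$;*

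*(ii) $\sum_{i=0}^ma_is_i\ne0$ whenever $a\in\mathbb Z^{m+1}$ and $0<|a|^2\le\delta m$.*

*Proof.* Put $c=\varepsilon^2/100$ and $W=\lceil e^{cm}\rceil$. For $1\le i\le m$, choose $s_i$ independently and uniformly from $\{iW+1,\dots,(i+1)W\}$.

For $\lambda$ as in (i) and large $m$, we have $|\mathbb E\lambda^{s_i}|\le2/(W\varepsilon)\le\varepsilon/4$. By Hoeffding's inequality, the sum in (i) differs from its mean by more than $\varepsilon m/2$ with probability at most $4e^{-\varepsilon^2m/32}$. The sum is $m(m+1)W$-Lipschitz in $\lambda$. It is thus enough to control it on a net of the arc with mesh $\varepsilon/(4(m+1)W)$. Such a net has $O(mW/\varepsilon)$ points, so (i) holds with probability tending to $1$.

A fixed $a\ne0$ satisfies $\sum a_is_i=0$ with probability at most $1/W$. Choose $t\ge1$ with $\sum_{n\in\mathbb Z}e^{-tn^2}\le e^{c/4}$, and put $\delta=c/(4t)$. The number of $a$ with $|a|^2\le\delta m$ is at most $e^{t\delta m}e^{c(m+1)/4}=o(W)$. Hence (ii) also holds with probability tending to $1$. ∎

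## 3 Main result

Let $V$ be the space of finitely supported complex sequences on $\mathbb Z$, with unit vectors $e_k$ and shift $Ue_k=e_{k+1}$. Let $\mathcal N(\kappa)$ be the set of $U$-invariant seminorms $N$ on $V$ satisfying
$$N(y+z)^4+N(y-z)^4\le\kappa\big(N(y)^4+N(z)^4\big).\tag{3.1}$$
The $\ell^4$ norm belongs to $\mathcal N(8)$. Inequality (3.1) is preserved when fourth powers of seminorms are added or integrated.

The following lemma makes a new equidistributed set of shifts almost fix $e_0$, at an arbitrarily small cost in $\kappa$.

**Lemma 3.1.** *Let $8\le\kappa<\kappa'$, $\varepsilon\in(0,1)$ and $n_0\in\mathbb N$. Let $N\in\mathcal N(\kappa)$ satisfy $N(e_0)\le2$. There are $N'\in\mathcal N(\kappa')$ and a nonempty finite set $K$ of integers greater than $n_0$ such that:*

*(a) $N'(e_0)\le N(e_0)+\varepsilon$, and $N'(e_k-e_0)\le N(e_k-e_0)+\varepsilon$ for $1\le k\le n_0$;*

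*(b) $N'(e_k-e_0)\le\varepsilon$ for $k\in K$;*

*(c) $N'(e_1-e_0)\ge N(e_1-e_0)-\varepsilon$;*

*(d) $|\sum_{k\in K}\lambda^k|\le\varepsilon|K|$ whenever $|\lambda|=1$ and $|\lambda-1|\ge\varepsilon$.*

*Proof.* We construct a large seminorm on all of $V$ and a smaller quantity defined only on vectors with few nonzero coordinates. Both will dominate the same linear functional. We then interpolate between them.

**Step 1: We choose the parameters.** Fix $0<\eta\le\varepsilon/19$ with $(1+\eta)^3\kappa\le\kappa'$. Take $\delta$ from Lemma 2.7 and put $\tau=3/\delta$. By Lemma 2.5, choose $0<\xi_0\le\eta$ so that, in every dimension,
$$\|g_{\xi_0}(\cdot-a)-g_{\xi_0}\|_4\le\eta\qquad(|a|\le n_0).\tag{3.2}$$
Take $c_j,\tau_j,\nu,h$ from Lemma 2.6, and put $C=\sum|c_j|>0$ and $\theta=1/(1+\eta)$. Choose an integer $H\ge1$ with
$$\theta^{H/4}\cdot4C/\eta\le\eta,\tag{3.3}$$
and put $M=2^H+1$.

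Next take a large number $D\ge n_0$, and after that a large integer $m\ge n_0$. Their sizes are specified in Steps 3, 4 and 6. None of the preceding parameters depends on $D$ or $m$.

Put $d=m+1$ and $R=\sqrt{\delta m}/4$, and assume $R\ge MD$. Take $s_0,\dots,s_m$ from Lemma 2.7. Then $K=\{s_1,\dots,s_m\}$ satisfies (d). Define
$$\sigma:\mathbb Z^d\to\mathbb Z,\qquad\sigma(a)=\sum_{i=0}^ma_is_i,\qquad\Lambda=\ker\sigma.$$
Every nonzero element of $\Lambda$ has length greater than $4R$. We denote the unit vectors of $\mathbb Z^d$ by $\iota_0,\dots,\iota_m$.

**Step 2: We construct a seminorm $P$ and a functional $\Phi$ on $V$.** Let $\tilde g_j$ and $\tilde g_j^*$ be $g_{\tau_j}$ and $g_{\tau_j}^*$ multiplied by the indicator of $\{|x|\le R\}$. Under the density $|g_{\tau_j}|^4$, the mean of $|x|^2$ is $3d/(32\tau_j)\le\delta d/32$, whereas $R^2=\delta m/16$. By the law of large numbers,
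$$\Delta_m:=\max_j\big(\|g_{\tau_j}-\tilde g_j\|_4+\|g_{\tau_j}^*-\tilde g_j^*\|_{4/3}\big)\longrightarrow0\qquad(m\to\infty).$$

For $z\in V$ and $x\in\mathbb R^d$, put
$$F_jz(x)=\sum_{a\in\mathbb Z^d}z(\sigma(a))\,\tilde g_j(x-a)\,e_{a_0}\in V.$$
Then $F_jz(x+a)=U^{a_0}F_jz(x)$ for $a\in\Lambda$, and $F_j(Uz)(x)=UF_jz(x-\iota_0)$. Consequently
$$P(z)^4=\Big(\frac C\eta\Big)^4\sum_j\frac{|c_j|}C\int_{\mathbb R^d/\Lambda}N(F_jz(x))^4\,dx$$
is well defined and $U$-invariant. The $\Lambda$-translates of $\tilde g_j$ have disjoint supports, so $P(e_0)\le2C/\eta$. Thus $P$ is finite and belongs to $\mathcal N(\kappa)$.

Choose a linear functional $\chi$ on $V$ with $|\chi|\le N$ and $\chi(e_1-e_0)=N(e_1-e_0)$, and define
$$\Phi(z)=\sum_jc_j\int_{\mathbb R^d}\chi(F_jz(x))\,\tilde g_j^*(x)\,dx.$$
The ball of radius $R$ injects into $\mathbb R^d/\Lambda$. Hölder's inequality therefore gives
$$|\Phi(z)|\le\eta P(z).\tag{3.4}$$

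An integer $k$ has at most one representation $k=\sigma(a)$ with $|a|\le2R$. If it has none, then $\Phi(e_k)=0$. If it has one, Lemma 2.5 gives
$$\big|\Phi(e_k)-\chi(e_{a_0})h(|a|^2)\big|\le2C\Delta_m.\tag{3.5}$$

**Step 3: We measure vectors with small support.** For finitely supported $y:\mathbb Z^d\to\mathbb C$, put
$$[y]^4=\iint N\Big(\sum_ay(a)g_\xi(x-a)e_{a_0}\Big)^4dx\,d|\nu|(\xi).$$
This seminorm satisfies (3.1) and is invariant under translations of $\mathbb Z^d$.

Call two integers *adjacent* if their difference is $\sigma(a)$ for some $|a|\le D$. Let $Z\subset\mathbb Z$ have at most $M$ elements, and let $Y$ be a connected component of $Z$ for this relation. Lifting the edges of a spanning tree gives a map $\ell:Y\to\mathbb Z^d$ with $\sigma(\ell(k))=k$ and $\operatorname{diam}\ell(Y)\le MD\le R$. Any two lifts of diameter at most $R$ differ by a constant, because $\Lambda$ has no nonzero vector of length at most $2R$.

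For $z$ supported in $Z$, let $z^Y$ take the value $z(k)$ at $\ell(k)$ for $k\in Y$, and vanish elsewhere. Then
$$|z|_Z^4=\eta^4\|z\|_4^4+\sum_Y[z^Y]^4$$
does not depend on the lifts. It defines a norm satisfying (3.1) on the vectors supported in $Z$. Put $|z|_*=|z|_{\operatorname{supp}z}$. This quantity is absolutely homogeneous and $U$-invariant.

We claim that for large $D$, independently of $m$,
$$(1+\eta)^{-1}|z|_*^4\le|z|_Z^4\le(1+\eta)|z|_*^4\qquad(\operatorname{supp}z\subset Z,\ |Z|\le M).\tag{3.6}$$
For at most $M$ vectors $y_i\in V$, comparing both terms on the left with the largest $N(y_i)^4$ gives
$$\Big|N\Big(\sum_iy_i\Big)^4-\sum_iN(y_i)^4\Big|\le5M^3\sum_{i\ne j}N(y_i)^3N(y_j).$$
Fix a component $Y$ of $Z$ with lift $\ell$, and let $Y_i$ be the components of $\operatorname{supp}z$ contained in $Y$. The restriction of $\ell$ to $Y_i$ is a lift of diameter at most $R$. Apply the last inequality to
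$$y_i=\sum_{k\in Y_i}z(k)g_\xi(x-\ell(k))e_{\ell(k)_0},$$
for which
$$N(y_i)\le2\|z\|_4\sum_{k\in Y_i}|g_\xi(x-\ell(k))|.$$
Points of different sets $Y_i$ are not adjacent, so their lifts are more than $D$ apart. Integrating, using Lemma 2.5 and summing over $Y$, we get
$$\big||z|_Z^4-|z|_*^4\big|\le C_Me^{-cD^2}\|z\|_4^4.$$
Here $C_M$ depends only on $M$, and $c=\frac34\min_{\operatorname{supp}\nu}\operatorname{Re}\xi>0$. Thus (3.6) holds once $C_Me^{-cD^2}\le\eta^5$.

Put $\kappa_1=(1+\eta)^2\kappa$. If $\operatorname{supp}y\cup\operatorname{supp}z$ has at most $M$ elements, we may take it as $Z$ in (3.6), and we obtain
$$|y+z|_*^4+|y-z|_*^4\le\kappa_1\big(|y|_*^4+|z|_*^4\big).\tag{3.7}$$

The part of $|\nu|$ outside $\xi_0$ contributes at most $2\eta\|y\|_1$ to $[y]$. Together with (3.2), this gives
$$|e_0|_*\le N(e_0)+3\eta,\qquad|e_{\sigma(a)}-e_0|_*\le N(e_{a_0}-e_0)+8\eta\quad(0<|a|\le n_0).\tag{3.8}$$

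**Step 4: We show that, for large $D$ and $m$,**
$$|\Phi(z)|\le(1+2\eta)|z|_*\qquad(|\operatorname{supp}z|\le2^H).\tag{3.9}$$
Let $Z=\operatorname{supp}z\cup\{0\}$. Let $Y$ be the component of $0$, with a lift satisfying $\ell(0)=0$. By Lemmas 2.5 and 2.6,
$$\sum_{k\in Y}z(k)\chi(e_{\ell(k)_0})h(|\ell(k)|^2)=\iint\chi\Big(\sum_az^Y(a)g_\xi(x-a)e_{a_0}\Big)g_\xi^*(x)\,dx\,d\nu(\xi).$$
By Hölder's inequality and (3.6), this number has modulus at most
$$\|\nu\|^{3/4}[z^Y]\le(1+\eta)^{3/4}|z|_Z\le(1+\eta)|z|_*.$$

A point $k\in Z\setminus Y$ is not adjacent to $0$, so Step 2 gives $|\Phi(e_k)|\le2C(\Delta_m+e^{-\tau D^2})$. Using (3.5) for $k\in Y$, we see that $\Phi(z)$ differs from the sum above by at most
$$2C(\Delta_m+e^{-\tau D^2})\|z\|_1\le\frac{2CM}\eta(\Delta_m+e^{-\tau D^2})|z|_*.$$
For large $D$ and $m$ this is at most $\eta|z|_*$, which proves (3.9).

**Step 5: We define $N'$.** For $0\le j\le H$, define $U$-invariant seminorms on $V$ by
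$$\mathcal A_j(z)=\inf\Big\{\sum_i|z_i|_*:\ z=\sum_iz_i\text{ (a finite sum)},\ |\operatorname{supp}z_i|\le2^j\Big\},$$
$$P_j(z)^4=\inf_{z'\in V}\big(\mathcal A_j(z')^4+P(z-z')^4\big).$$
For $j<0$, put $P_j=P$. We claim that for every integer $j\le H$,
$$P_j(y+z)^4+P_j(y-z)^4\le\kappa_1\big(P_{j-1}(y)^4+P_{j-1}(z)^4\big).\tag{3.10}$$
For $j\le0$ this follows from $P_j\le P=P_{j-1}$.

Let $1\le j\le H$. Take decompositions of $y$ and $z$ allowed in $\mathcal A_{j-1}$, with costs $u$ and $v$. After rescaling the terms, they become convex combinations
$$y=\sum_it_i\hat y_i,\qquad z=\sum_lt'_l\hat z_l,\qquad|\hat y_i|_*=u,\quad|\hat z_l|_*=v,$$
in which each vector has at most $2^{j-1}$ nonzero coordinates. Convexity of $\mathcal A_j^4$ and (3.7) give
$$\mathcal A_j(y+z)^4+\mathcal A_j(y-z)^4\le\sum_{i,l}t_it'_l\big(|\hat y_i+\hat z_l|_*^4+|\hat y_i-\hat z_l|_*^4\big)\le\kappa_1(u^4+v^4).$$
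So (3.10) holds with $\mathcal A$ in place of $P$. Apply that inequality to a pair $y',z'$, add (3.1) for $P$ and the pair $y-y',z-z'$, and take the infimum over $y',z'$. This proves (3.10).

Now define
$$N'(z)^4=(1-\theta)\sum_{j=-\infty}^H\theta^{H-j}P_j(z)^4.$$
The weights sum to $1$, and a shift of the index changes them by the factor $\theta$. Summing (3.10) therefore gives (3.1) for $N'$ with constant $\kappa_1/\theta=(1+\eta)^3\kappa$. Hence $N'\in\mathcal N(\kappa')$.

**Step 6: We verify (a), (b) and (c).** Let $z=e_0$ or $z=e_k-e_0$. Then $P_j(z)\le|z|_*$ for $j\ge1$, and $P_j(z)\le4C/\eta$ for all $j$. The indices $j\le0$ have total weight $\theta^H$, so (3.3) gives $N'(z)\le|z|_*+\eta$. Now (3.8) gives (a) on taking $a=k\iota_0$, and (b) on taking $a=\iota_i$ with $i\ge1$.

By (3.9), $|\Phi|\le(1+2\eta)\mathcal A_j$. Together with (3.4), this gives $|\Phi|\le(1+3\eta)P_j$ for all $j\le H$. Hence $|\Phi|\le(1+3\eta)N'$.

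We have $|h(0)-1|\le\eta$ and $|h(1)-1|\le2\eta$. Take $m$ so large that $4C\Delta_m\le\eta$. Then (3.5) gives $|\Phi(e_1-e_0)|\ge N(e_1-e_0)-7\eta$. Since $N(e_1-e_0)\le4$, it follows that
$$N'(e_1-e_0)\ge N(e_1-e_0)-19\eta.$$
This proves (c). ∎

**Theorem 3.2.** *There are nonempty finite sets $K_i\subset\mathbb N$ with $\max K_i<\min K_{i+1}$, a separable uniformly convex and uniformly smooth real Banach space $X\ne\{0\}$, and a surjective linear isometry $U$ of $X$ with the following properties. Here $\{k_n\}$ is the increasing enumeration of $\bigcup_iK_i$.*

*(i) $\big||K_i|^{-1}\sum_{k\in K_i}\lambda^k\big|\le2^{-i}$ whenever $|\lambda|=1$ and $|\lambda-1|\ge2^{-i}$.*

*(ii) $U^{k_n}x\to x$ for every $x\in X$.*

*(iii) $F(U)=\{0\}$.*

*Proof.* Start with $N_0=\|\cdot\|_4$. Obtain $N_i$ and $K_i$ from $N_{i-1}$ by Lemma 3.1, with $\kappa'=9-2^{-i}$, $\varepsilon=2^{-i-1}$ and $n_0=\max K_{i-1}$ (take $n_0=1$ for $i=1$). Property (i) follows from (d). By induction,
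$$N_i(e_0)\le\tfrac32,\qquad N_i(e_1-e_0)\ge\tfrac12,\qquad N_i(e_k-e_0)\le\sum_{j=l}^i2^{-j-1}\le2^{-l}\quad(k\in K_l,\ l\le i).$$
The pointwise limit $N_\infty$ of $\{N_i\}$ along a free ultrafilter belongs to $\mathcal N(9)$ and obeys the bounds $\frac32$, $\frac12$ and $2^{-l}$.

Let $X_0$ be the completion of $V/\ker N_\infty$, regarded as a real space. The shift extends to a surjective isometry $U$ of $X_0$. Since $U^{k_n}e_j\to e_j$ for every $j$, we have $U^{k_n}\to I$ strongly.

Let $X$ be the closure of $(I-U)X_0$. It is invariant under $U$ and $U^{-1}$, and it contains the nonzero vector $e_0-e_1$. The Cesàro means of $U$ tend to $0$ on $X$, so (iii) holds.

By (3.1), $\min\{\|x+y\|,\|x-y\|\}\le9^{1/4}<2$ on the unit ball of $X$. Lemma 2.4 provides the required equivalent norm. ∎

We can now answer the question of Section 1.

**Theorem 3.3.** *Let $\{k_n\}$, $X$ and $U$ be as in Theorem 3.2.*

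*(i) Let $E$ be uniformly convex and uniformly smooth, and suppose that its unit ball is uniformly homeomorphic to a subset of a Hilbert space. Then, for all admissible data, the sequence $\{\omega_n\}$ of (1.1) converges strongly to $\Pi_\Gamma^f\omega_1$.*

*(ii) Let $Q=E=X$ and $T_i=U$ for all $i$, and let $f,S,A,B,b$ and $\zeta_n$ be zero, so that $\Gamma=\{0\}$. Let $\omega_0=\omega_1=v\ne0$. There are nonnegative null sequences $\{\mu_n\}$ with $\mu_{k_n}\ge\phi(v,U^{k_n}v)$. For each of them, and for all parameters satisfying (A5), the data are admissible and $\omega_n=v$ for every $n$.*

The hypothesis of (i) holds for Hilbert spaces. By the Mazur map, it also holds for $L^p$, $1<p<\infty$ (see [22, Chapter 9]).

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii). The first three steps follow the usual shrinking projection argument, as in [4, 5].

**Step 1: We show that the iteration is well defined.** Let $p,p'$ be common fixed points of the $T_i$, and let $x=tp+(1-t)p'$ with $t\in[0,1]$. Then
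$$\phi(x,T_i^nx)=t\big(\phi(p,T_i^nx)-\phi(p,x)\big)+(1-t)\big(\phi(p',T_i^nx)-\phi(p',x)\big),$$
which tends to $0$ by Definition 1.1. Hence $T_i^nx\to x$, and $T_ix=x$ by continuity. With Lemma 2.3, this shows that $\Gamma$ is closed and convex.

From now on, put $p=\Pi_\Gamma^f\omega_1$ and $v_n=J_{r_n}\vartheta_n$. If $Jx=\sum t_iJy_i$ is a convex combination of a bounded family, then
$$\phi(p,x)+\sum_it_i\phi(x,y_i)=\sum_it_i\phi(p,y_i).$$
Apply this to $z_n$ and to $\vartheta_n$. With Lemma 2.3 and (A4), we obtain
$$\phi(p,u_n)+\phi(u_n,z_n)+(1-\gamma_n)\Big[\phi(z_n,v_n)+\phi(v_n,\vartheta_n)+\sum_{i\ge1}\rho_{i,n}\phi(\vartheta_n,T_i^{k_n}w_n)\Big]\le\phi(p,w_n)+\delta_n.\tag{3.11}$$
The inequality defining $Q_{n+1}$ is $\phi(u,u_n)-\phi(u,w_n)\le\delta_n$, which is affine in $u$. So every $Q_n$ is closed and convex and contains $p$.

**Step 2: We show that the iterates converge.** For $l\ge n\ge2$, Lemma 2.2 gives
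$$\phi(\omega_l,\omega_n)\le G(\omega_l,J\omega_1)-G(\omega_n,J\omega_1),\qquad\phi(p,\omega_n)\le G(p,J\omega_1)-G(\omega_n,J\omega_1).$$
Thus $G(\omega_n,J\omega_1)$ increases to a finite limit, and $\{\omega_n\}$ is bounded. By Lemma 2.1 it is Cauchy, with a limit $\hat\omega\in\bigcap_nQ_n$.

Lemma 2.2 with $f=0$ gives $\phi(\hat\omega,w_n)\le\phi(\hat\omega,\omega_n+\alpha_n(\omega_n-\omega_{n-1}))\to0$. Hence $w_n\to\hat\omega$ and $\delta_n\to0$. Since $\hat\omega\in Q_{n+1}$, we also have $u_n\to\hat\omega$.

Now (3.11), (A5) and Lemma 2.1 show in turn that $z_n$, $v_n$, $\vartheta_n$ and $T_i^{k_n}w_n$ converge to $\hat\omega$. By the uniform Lipschitz condition,
$$T_i^{k_n}\hat\omega\to\hat\omega\qquad(i\ge1).\tag{3.12}$$

**Step 3: We show that $\hat\omega\in S^{-1}0\cap GMEP(B,A,b)$.** The elements $(J\vartheta_n-Jv_n)/r_n\in Sv_n$ tend to $0$, so $0\in S\hat\omega$.

For $y\in Q$, we have $\Theta(y,u_n)\le r_n^{-1}\langle y-u_n,Ju_n-Jz_n\rangle\to0$, and hence $\Theta(y,\hat\omega)\le0$. With $y_t=ty+(1-t)\hat\omega$, convexity then gives $0=\Theta(y_t,y_t)\le t\,\Theta(y_t,y)$. Dividing by $t$ and letting $t\downarrow0$, we get $\Theta(\hat\omega,y)\ge0$.

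**Step 4: We show that $\hat\omega=p$.** Fix $T=T_i$ and put $x_j=T^j\hat\omega$. The orbit is bounded, since $\|x_j-p\|\le L\|\hat\omega-p\|$. By (3.12),
$$\sup_j\|x_{j+k_n}-x_j\|\to0,\qquad\|x_1-x_0\|=\lim_n\|x_{k_n+1}-x_{k_n}\|\le L\inf_j\|x_{j+1}-x_j\|.\tag{3.13}$$

Let $\Psi$ be a uniform homeomorphism of a ball containing the orbit onto a subset of a real Hilbert space. It is bounded, being uniformly continuous on a ball. For a Banach limit LIM, the sequence $k\mapsto\operatorname{LIM}_j\langle\Psi x_{j+|k|},\Psi x_j\rangle$ is positive definite. By Herglotz's theorem, there is a finite positive measure $\mathfrak m$ on the unit circle with
$$\operatorname{LIM}_j\|\Psi x_{j+k}-\Psi x_j\|^2=\int|1-\lambda^k|^2\,d\mathfrak m(\lambda)\qquad(k\ge0).$$

Average over $k\in K_l$ and let $l\to\infty$. The left side tends to $0$ by (3.13). The right side tends to $2\,\mathfrak m(\{\lambda\ne1\})$ by Theorem 3.2(i). So $\mathfrak m$ is concentrated at $1$.

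Taking $k=1$ gives $\inf_j\|\Psi x_{j+1}-\Psi x_j\|=0$. Uniform continuity of $\Psi^{-1}$ and (3.13) now give $T\hat\omega=\hat\omega$. Therefore $\hat\omega\in\Gamma$. Finally,
$$G(\hat\omega,J\omega_1)\le\lim_nG(\omega_n,J\omega_1)\le G(p,J\omega_1),$$
so $\hat\omega=p$.

**Step 5: We prove (ii).** Theorem 3.2 gives $\phi(v,U^{k_n}v)\to0$, so the required sequences $\{\mu_n\}$ exist. Since $\phi(0,U^nx)=\phi(0,x)$, the data are admissible, and $\delta_n=\mu_{k_n}$.

Suppose $\omega_{n-1}=\omega_n=v\in Q_n$. Then $w_n=v$, and $Ju_n$ is a convex combination of $Jv$ and $JU^{k_n}v$. Hence
$$\phi(v,u_n)\le\phi(v,U^{k_n}v)\le\delta_n.$$
Thus $v\in Q_{n+1}$ and $\omega_{n+1}=v$. Induction completes the proof. ∎

**Remark 3.4.** Part (ii) uses the positive tolerances that Definition 1.1 permits. We do not decide whether the iteration can fail for these exponents when $\delta_n=0$. Theorem 3.2 and the applications below involve no tolerances.

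## 4 Application

Throughout this section, $K_i$, $\{k_n\}$, $X$ and $U$ are as in Theorem 3.2.

### 4.1 Mean ergodic theorems along sets of integers

**Corollary 4.1.** *For every unitary operator $W$, the averages $|K_i|^{-1}\sum_{k\in K_i}W^k$ converge strongly to the orthogonal projection onto $F(W)$. The same averages of $U$ converge strongly to the identity of $X$, although $F(U)=\{0\}$.*

*Proof.* The first statement follows from Theorem 3.2(i), the spectral theorem and dominated convergence. The second follows from Theorem 3.2(ii) and (iii). ∎

### 4.2 Groups without unitary representations

Abelian topological groups with no nontrivial continuous unitary representation were constructed by Herer and Christensen [23] and by Banaszczyk [11]. Such a group can consist of isometries of a uniformly convex space. This strengthens the result of Glasner and Weiss [9] quoted in Section 1.

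**Corollary 4.2.** *Let $\mathcal G$ be the closure of $\{U^n:n\in\mathbb Z\}$ in the group of surjective linear isometries of $X$, with the strong operator topology. Then $\mathcal G$ is a nontrivial Polish monothetic group, and every strongly continuous unitary representation of $\mathcal G$ is trivial.*

*Proof.* The group is Polish because $X$ is separable. Let $W$ be the image of $U$ under such a representation. Continuity gives $W^{k_n}\to I$ strongly, so the projection in Corollary 4.1 is the identity. Hence $W=I$, and the representation is trivial by density. ∎

### 4.3 Uniformly curved spaces

For a Banach space $Y$, let $\Delta_Y(\varepsilon)$ be the supremum of the norms of $T\otimes I$ on $L^2(Y)$, over all scalar operators $T$ with norm at most $1$ on $L^1$ and $L^\infty$ and at most $\varepsilon$ on $L^2$. The space $Y$ is *uniformly curved* if $\Delta_Y(\varepsilon)\to0$ as $\varepsilon\to0$. Pisier [10] proved that uniformly curved spaces are superreflexive. The converse fails, even when only convolution operators on $\mathbb Z$ are considered.

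**Corollary 4.3.** *The uniformly convex and uniformly smooth space $X$ is not uniformly curved.*

*Proof.* Consider convolution on $\mathbb Z$ by
$$y_i=\frac1{2|K_i|}\sum_{k\in K_i}(e_k-e_{k+1}).$$
Its norms on $\ell^1$ and $\ell^\infty$ are at most $1$. By Theorem 3.2(i), its norm on $\ell^2$ is
$$\sup_{|\lambda|=1}\frac{|1-\lambda|}{2|K_i|}\Big|\sum_{k\in K_i}\lambda^k\Big|\le2^{-i}.$$

Fix a unit vector $x\in X$. Apply the convolution to the sequence equal to $U^{-n}x$ for $0\le n\le l$ and to $0$ elsewhere, and let $l\to\infty$. This shows that its norm on $\ell^2(\mathbb Z;X)$ is at least $\|\sum_ky_i(k)U^kx\|$. As $i\to\infty$, this lower bound tends to $\frac12\|x-Ux\|>0$. ∎

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York (1996).

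[2] K. Q. Wu and N. J. Huang, *The generalised f-projection operator with an application*, Bull. Austral. Math. Soc. 73 (2006), 307–317.

[3] X. Li, N. J. Huang and D. O'Regan, *Strong convergence theorems for relatively nonexpansive mappings in Banach spaces with applications*, Comput. Math. Appl. 60 (2010), 1322–1331.

[4] S. Saewan, P. Kanjanasamranwong, P. Kumam and Y. J. Cho, *The modified Mann type iterative algorithm for a countable family of totally quasi-ϕ-asymptotically nonexpansive mappings by the hybrid generalized f-projection method*, Fixed Point Theory Appl. 2013:63.

[5] L. Umar, M. K. Tafida and I. U. Haruna, *Inertial iterative algorithm of generalized f-projection method for fixed point problem, maximal monotone operators and generalized mixed equilibrium problems*, Int. J. Math. Sci. Optim. Theory Appl. 10(1) (2024), 72–92.

[6] T. Eisner and S. Grivaux, *Hilbertian Jamison sequences and rigid dynamical systems*, J. Funct. Anal. 261 (2011), 2013–2052.

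[7] V. Bergelson, A. del Junco, M. Lemańczyk and J. Rosenblatt, *Rigidity and non-recurrence along sequences*, Ergodic Theory Dynam. Systems 34 (2014), 1464–1502.

[8] C. Badea, S. Grivaux and É. Matheron, *Rigidity sequences, Kazhdan sets and group topologies on the integers*, arXiv:1812.09014.

[9] E. Glasner and B. Weiss, *On Hilbert dynamical systems*, Ergodic Theory Dynam. Systems 32 (2012), 629–642.

[10] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Mem. Amer. Math. Soc. 208 (2010), no. 978.

[11] W. Banaszczyk, *On the existence of exotic Banach–Lie groups*, Math. Ann. 264 (1983), 485–493.

[12] S. Khot and A. Naor, *Nonembeddability theorems via Fourier analysis*, Math. Ann. 334 (2006), 821–852.

[13] N. Alon and Y. Roichman, *Random Cayley graphs and expanders*, Random Structures Algorithms 5 (1994), 271–284.

[14] T. Pytlik and R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math. 157 (1986), 287–309.

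[15] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. 17 (1974), 311–327.

[16] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. 13 (2002), 938–945.

[17] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal. 2004, 239–249.

[18] W. Takahashi and K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal. 70 (2009), 45–57.

[19] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. 80 (1964), 542–550.

[20] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. 13 (1972), 281–288.

[21] U. Bader, A. Furman, T. Gelander and N. Monod, *Property (T) and rigidity for actions on Banach spaces*, Acta Math. 198 (2007), 57–105.

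[22] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence (2000).

[23] W. Herer and J. P. R. Christensen, *On the existence of pathological submeasures and the construction of exotic topological groups*, Math. Ann. 213 (1975), 203–210.
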